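# Finding Approximate Measurement Models in Arbitrary Pools of Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent variable is often measured by searching a pool of indicators for a subset whose tetrad differences vanish. We ask how large the pool can be before such a search must succeed, whatever the causal structure. For fixed $\varepsilon$, every $N\times N$ correlation matrix has a principal submatrix of polynomial size that is entrywise within $\varepsilon$ of a one-factor model. We show that as $\varepsilon\to0$ the best exponent lies between $(2-o(1))\varepsilon^2$ and $(2e+o(1))\varepsilon^2$. The upper bound comes from finding the exact exponent for a pool with random loadings. We then consider samples of size $n$ from normal populations whose correlations and unique variances are bounded below by a small positive constant. The pool size that forces five indicators to fit almost perfectly is $\exp(n^{1/3+o(1)})$. If the loadings on a fixed number of latent variables, at least six, are uniform in the unit ball, five indicators fit to within $n^{-1/2}$ once the pool size passes order $\sqrt n$.

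## 1. Introduction

The "Scales" command of TETRAD II (Spirtes, Glymour, Scheines and Sorensen 1990) searches a pool of indicators for subsets that behave like effects of a single latent variable. This paper has three aims:

1. Determine how large an approximate measurement model every pool must contain.
2. Determine whether such models must be exposed when several are put together.
3. Determine how large a pool forces a small measurement model at a given sample size.

The theorems are stated in Section 2 and proved in the Technical Appendix.

### 1.1 The Problem

The "Scales" command looks for sets of five indicators whose tetrad differences are judged to vanish, and whose correlations and partial correlations are not. Its authors give two reasons for trusting such constraints. One is a theorem: under a continuous distribution on the parameters, a tetrad difference that the causal structure does not force to vanish is zero with probability zero. The other is a footnote, which defends the number five partly on the ground that coincidences are unlikely in a set of that size.

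Neither reason takes account of the size of the pool. A test establishes only that a tetrad difference is small, and the search may examine a great many subsets. Thomson (1916) showed that a particular model with many latent causes can imitate a single factor. It is also well known that specification searches capitalize on chance (MacCallum, Roznowski and Necowitz 1992). Our question is stronger. *When is the search bound to succeed, no matter what generated the data?* Past that point, its success alone is no evidence of a common cause.

### 1.2 Scales

A **pool** is a set of $N$ standardized random variables, called indicators, with correlations $\rho_{ij}$. We identify the indicators with unit vectors whose inner products are the $\rho_{ij}$.

A subset $S$ is an **$\varepsilon$-scale** if there are loadings $\lambda_i\in[-1,1]$ with
$$|\rho_{ij}-\lambda_i\lambda_j|\le\varepsilon\qquad\text{for all distinct } i,j\in S.$$
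The scale is **parallel** if the loadings can be taken equal. In an $\varepsilon$-scale, every tetrad difference $\rho_{ij}\rho_{uv}-\rho_{iu}\rho_{jv}$ is at most $4\varepsilon$ in absolute value.

Let $s(N,\varepsilon)$ be the largest $k$ such that every pool of $N$ indicators contains an $\varepsilon$-scale with $k$ members. Ramsey's theorem gives a lower bound of order $\log N$ for fixed $\varepsilon$. For nearly equilateral subsets of general metric spaces, that order is the right one (Bourgain, Figiel and Milman 1986; Bartal, Linial, Mendel and Naor 2005). Correlation matrices behave differently.

## 2. Results

In outline, the answers are these.

1. The exponent of $N$ in $s(N,\varepsilon)$ is of order $\varepsilon^2$. We determine it asymptotically to within a factor of $e$.
2. Scales of polynomial size can be chosen from several pools so that together they approximate a multiple indicator model.
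3. Among normal pools with correlations and unique variances bounded below, the size that forces a five-indicator scale in a sample of size $n$ is $\exp(n^{1/3+o(1)})$.
4. In a model with uniformly random loadings, order $\sqrt n$ is the threshold for a five-indicator $n^{-1/2}$-scale.

### 2.1 Construction of Scales

*How large a scale can always be found?*

The following algorithm keeps a set $S$ of indicators inside a ball with center $c$ and squared radius $r$. Put
$$M=\tfrac12\left(\varepsilon^{-2}+1+2\log(1/\varepsilon)\right),\qquad p=N^{-1/(M+1)}.$$

1. Start with $S$ the whole pool, $c=0$ and $r=1$.
2. Look for $y\in S$ and $z=\pm(y-c)$ such that $S'=\{x\in S:\langle x-c,z\rangle>\varepsilon\}$ has more than $p|S|$ members. If there is one, replace $(S,c,r)$ by $(S',\,c+\varepsilon z/r,\,r-\varepsilon^2/r)$ and repeat.
3. Greedily choose a maximal subset of $S$ in which distinct members satisfy $|\langle x-c,y-c\rangle|\le\varepsilon$.
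4. Divide $[0,1]$ into $\lceil 1/(2\eta)\rceil$ equal intervals. Group the chosen indicators by the interval containing $1-|x-c|^2$, and output the largest group.

**Theorem 1:** Let $0<\varepsilon<1$ and $0<\eta\le1/2$. For every pool of $N$ indicators, the algorithm outputs a parallel $(\varepsilon+\eta)$-scale with at least $(\eta/3)N^{1/(M+1)}$ members.

The algorithm needs only the correlation matrix, and takes time polynomial in $N$, $1/\varepsilon$ and $1/\eta$. If the correlations in the pool are all large, so is the loading it finds.

Step 2 adapts the recentering on dense caps that Andoni and Razenshteyn (2015) use for nearest neighbor search. A polynomial bound is implicit in their method. What we add is the explicit exponent and the following converse.

### 2.2 Pools with No Large Scale

*Could a better search guarantee much more?*

Let $X_i=\langle\theta_i,T\rangle$, where $T$ is a vector of $d$ independent standard normal latent variables. Choose the loading vectors $\theta_1,\dots,\theta_N$ independently and uniformly on the unit sphere of $\mathbb R^d$. Then $\rho_{ij}=\langle\theta_i,\theta_j\rangle$.

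**Theorem 2:** Fix $0<\varepsilon<r<1$, and let $d\to\infty$ with $N^{-2/d}\to r-\varepsilon^2/r$. With probability tending to one, the largest $\varepsilon$-scale in this pool has
$$(1-\varepsilon^2/r^2)^{-d/2}\,e^{o(d)}$$
members. The same upper bound holds for every subset whose correlations lie in an interval of length $2\varepsilon$.

**Corollary 1:** For $0<\varepsilon<e^{-1/2}$,
$$\frac{2\varepsilon^2}{1+\varepsilon^2(3+2\log(1/\varepsilon))}\le\liminf_{N\to\infty}\frac{\log s(N,\varepsilon)}{\log N}\le\limsup_{N\to\infty}\frac{\log s(N,\varepsilon)}{\log N}\le-2\log(1-e\varepsilon^2).$$

The order of the exponent is the same for positive indicators with error terms, and for tests that look only at tetrads.

**Corollary 2:** There is a constant $C$ with the following property. For small $\varepsilon$ and all $N\ge N_0(\varepsilon)$, some linear model has $N$ indicators with correlations in $[1/4,3/4]$ and independent errors of variance $1/4$, and every subset whose tetrad differences are all at most $\varepsilon$ in absolute value has at most $N^{C\varepsilon^2}$ members.

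The obvious candidate for such a pool is the whole cube $\{\pm d^{-1/2}\}^d$. But the classical bounds on its nearly orthogonal subsets are $\exp(c\varepsilon^2d)$ and $\exp(C\varepsilon^2\log(1/\varepsilon)d)$ (see Alon 2003). The logarithm is the familiar gap above the Gilbert–Varshamov bound of coding theory. Theorem 2 avoids that gap by showing that, in a random pool, the greedy construction has exactly the right exponent.

### 2.3 Multiple Indicator Models

*Must the coincidence be exposed when scales are assembled, or compared with outside criteria?*

Spirtes et al. point out that a defect invisible within one measurement model may appear when several are combined. The scales can be chosen so that this does not happen.

**Theorem 3:** Let $P_1,\dots,P_m$ be disjoint pools of $N$ indicators each, and let $Z$ be a set of further standardized variables, all jointly distributed. Suppose $0<\varepsilon\le1$ and
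$$mk+|Z|\le\tfrac12N^{\varepsilon^2/10}.$$
Then there are $k$-element sets $S_a\subseteq P_a$ for which the correlation matrix of $S_1\cup\dots\cup S_m\cup Z$ is entrywise within $\varepsilon$ of that of a multiple indicator model. In that model each member of $S_a$ is a latent variable $L_a$ plus an error. The errors are uncorrelated with one another, with the latent variables and with $Z$.

The theorem says nothing about the discarded indicators. Suppose a pool consists of pairs of twins, with correlation $3/4$ between twins and $1/2$ otherwise. Any three indicators $i,j,u$ include one, say $i$, whose twin $i'$ is not among them. Then $\rho_{ii'}\rho_{ju}-\rho_{ij}\rho_{i'u}\ge1/8$. So a search that tests each triple against the *entire* pool, as in Kummerfeld and Ramsey (2016), is not bound to succeed.

### 2.4 Scales of Five Indicators

*At a given sample size, how large a pool forces a small scale?*

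Call a pool **$a$-regular** if it is jointly normal, all its correlations are at least $a$, and its correlation matrix minus $aI$ is positive semidefinite. The last condition holds if each indicator has a measurement error of variance at least $a$ that is independent of everything else.

**Theorem 4:** Fix $k\ge4$ and $0<a\le1/4$. There are constants $c,C>0$ such that the following hold for samples of size $n+1$ as $n\to\infty$.

(i) Suppose $\log N\ge Cn^{1/3}(\log n)^{2/3}$. With probability tending to one, uniformly over $a$-regular pools of $N$ indicators, some $k$ indicators have all their sample correlations within $3/n$ of a single number $\rho\in[a,1-a]$.

(ii) Suppose $\log N\le cn^{1/3}$. There is an $a$-regular pool of $N$ indicators in which, with probability tending to one, every foursome has at least two of its three sample tetrad differences at least $n^{-1/3}$ in absolute value.

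In case (i) the sample tetrad differences are $O(1/n)$. Their standard errors under the Wishart formula used by TETRAD II are $(2\rho(1-\rho)+o(1))/\sqrt n$, so all their $p$-values tend to one. The correlations and partial correlations stay away from zero. The set therefore passes all three screening steps of "Scales". In case (ii), at least two thirds of the tetrad constraints in every candidate set are rejected.

Ramsey's theorem alone needs $\exp(n^{1/2+o(1)})$ indicators to reach tolerance $n^{-1/2}$. The exponent falls to $1/3$ because the search can also select sampling errors that cancel a real misfit.

These are worst-case sizes. In a random model, coincidences come much sooner. Let $X_i=\langle v_i,T\rangle+\sqrt{1-|v_i|^2}\,\xi_i$, where the errors $\xi_i$ are independent standard normals and the $v_i$ are independent and uniform in the unit ball of $\mathbb R^d$.

**Theorem 5:** Fix $k\ge4$ and $d\ge k+1$, and let $\varepsilon\to0$. The probability that this pool contains an $\varepsilon$-scale with $k$ members tends to $0$ if $N\varepsilon^{(k-3)/2}\to0$, and to $1$ if $N\varepsilon^{(k-3)/2}\to\infty$.

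Almost surely no tetrad difference in this pool is exactly zero. Yet for $k=5$ and $\varepsilon=n^{-1/2}$, the threshold is only of order $\sqrt n$.

## 3. Work Remaining

1. We have not closed the gap between the constants $2$ and $2e$ in Corollary 1.
2. The bounds on $\log N$ in Theorem 4 differ by a factor of order $(\log n)^{2/3}$, which comes from the multicolor Ramsey bound.
3. The results concern large pools. They do not show that any particular published scale is spurious.

## TECHNICAL APPENDIX

### A.1 Proof of Theorem 1

We first check that $|x-c|^2\le r$ for all $x\in S$ throughout. This holds at the start. In step 2 we have $|z|^2\le r$, so every $x\in S'$ satisfies
$$|x-c-\varepsilon z/r|^2\le r-2\varepsilon^2/r+\varepsilon^2/r=r-\varepsilon^2/r.$$
Since $S'$ is nonempty, the Cauchy–Schwarz inequality shows that a replacement is possible only if $r>\varepsilon$.

Suppose $m\ge1$ replacements are made. Let $r_j$ be the value of $r$ after $j$ of them, and put $s_j=(r_j/\varepsilon)^2$. Then
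$$s_0=\varepsilon^{-2},\qquad s_{j+1}=s_j-2+1/s_j,\qquad s_j>1\quad(j<m).$$
Hence $s_{j+1}<s_j-1$, and so $s_{m-i}>i$ for $1\le i\le m$. In particular $m<\varepsilon^{-2}$. Summing the recursion gives
$$0\le s_m\le\varepsilon^{-2}-2m+1+\log m,$$
so $m\le M$. The final set therefore has $|S|\ge Np^M=1/p$.

When step 2 ends, each $y\in S$ has $|\langle x-c,y-c\rangle|>\varepsilon$ for at most $2p|S|$ members $x$. So step 3 chooses at least $|S|/(2p|S|+1)\ge1/(3p)$ indicators. Step 4 uses at most $1/\eta$ intervals, and so keeps at least $\eta/(3p)$.

Put $b_x=1-|x-c|^2\in[0,1]$. For unit vectors $x,y$,
$$\langle x,y\rangle=\langle x-c,y-c\rangle+\tfrac12(b_x+b_y).$$
Let $\lambda^2$ be the midpoint of the interval used in step 4. Every correlation in the output is then within $\varepsilon+\eta$ of $\lambda^2$. ∎

### A.2 Proof of Theorem 2

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. All sets are Borel.

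#### A.2.1 The Spread of Inner Products

The first lemma says that inner products in any large set are, on the exponential scale, at least as spread out as in a cap of the same measure. Chakrabarti and Regev (2012) prove a related statement about deviations of order $d^{-1/2}$. Guruswami and Li (2025) count pairs with a prescribed inner product in sets of large measure. We need deviations of constant size, with the exact exponent.

We use the inequality of Talagrand (1996). If $V$ is a random vector in $\mathbb R^d$ with relative entropy $H$ with respect to the standard normal law, then $V$ can be coupled with a standard normal $U$ so that $E|V-U|^2\le2H$.

**Lemma 1:** Fix $0<\gamma<r<1$ and $\gamma/r<\tau<1$. For all large $d$ the following holds. If $\sigma(A)\ge r^{d/2}$ and $J$ is an interval of length $2\gamma$, then two independent uniform points of $A$ have inner product outside $J$ with probability at least $(1-\tau^2)^{d/2}$.

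**Proof.** Every $o(1)$ below is uniform in $A$ and $J$.

Let $Y$ be uniform on $K=\{s\theta:\theta\in A,\ 0<s\le1\}$. Then $\Theta=Y/|Y|$ is uniform on $A$, and $E(1-|Y|)=1/(d+1)$.

Choose $b>0$ with $b^d\operatorname{vol}K=(2\pi e)^{d/2}$. The relative entropy of $bY$ is $(E|bY|^2-d)/2$. Talagrand's inequality gives a coupling with $E|bY-U|^2\le E|bY|^2-d$, that is, $E\langle Y,U\rangle\ge d/b$. The volume $\omega_d$ of the unit ball satisfies $\omega_d^{2/d}\sim2\pi e/d$, so
$$\frac{(E\langle Y,U\rangle)^2}{d}\ge\frac{d\,(\sigma(A)\omega_d)^{2/d}}{2\pi e}\ge r-o(1).\tag{1}$$

Expand $E[Y\mid U]$ in Hermite polynomials, and let $W_j\ge0$ be the squared $L^2$ norm of its part of degree $j$. The linear part is $BU$, where $B=E[YU^{\mathsf T}]$. By (1),
$$W_1=\|B\|_F^2\ge(\operatorname{tr}B)^2/d\ge r-o(1).$$

For $|t|<1$, define a law $Q_t$ as follows. Draw standard normal vectors $U,U'$ with cross-covariance $tI$. Then draw $Y$ given $U$ and $Y'$ given $U'$ independently, using the conditional law from the coupling. Under $Q_0$, the directions $\Theta,\Theta'$ are independent and uniform on $A$. By Mehler's formula,
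$$E_{Q_t}\langle Y,Y'\rangle=\sum_jt^jW_j.$$

Fix $t$ with $\gamma/r<t<\tau$. Replacing $Y,Y'$ by $\Theta,\Theta'$ changes this expectation by at most $2/(d+1)$. The even terms cancel between $t$ and $-t$, and the odd terms contribute nonnegatively. Hence
$$E_{Q_t}\langle\Theta,\Theta'\rangle-E_{Q_{-t}}\langle\Theta,\Theta'\rangle\ge2tr-o(1).$$
Let $F$ be the event $\langle\Theta,\Theta'\rangle\notin J$. The left side is at most $2\gamma+2Q_t(F)+2Q_{-t}(F)$. So for large $d$, one of $Q_{\pm t}(F)$ is at least $(tr-\gamma)/3>0$.

The likelihood ratio of $Q_{\pm t}$ to $Q_0$ depends only on $(U,U')$. Under $Q_{\pm t}$, its logarithm is a sum of $d$ independent, identically distributed terms with mean $-\frac12\log(1-t^2)$. Choose $\kappa$ strictly between this mean and $-\frac12\log(1-\tau^2)$. The law of large numbers gives
$$Q_{\pm t}(F)\le e^{\kappa d}Q_0(F)+o(1).$$
So $Q_0(F)$ is at least a positive constant times $e^{-\kappa d}$. This exceeds $(1-\tau^2)^{d/2}$ for large $d$. ∎

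#### A.2.2 Passing to a Random Pool

The second lemma is a version of the container argument of Kleitman and Winston (1982). For its use on random subsets, see Balogh, Morris and Samotij (2015) and Saxton and Thomason (2015). Fix an interval $J$, and say that two points **conflict** if their inner product is outside $J$.

**Lemma 2:** Let $0<\alpha,p<1$. Suppose that whenever $\sigma(A)\ge\alpha$, two independent uniform points of $A$ conflict with probability at least $p$. Put
$$f=\lfloor(2/p)\log(1/\alpha)\rfloor+1,\qquad \ell=\lceil6N\alpha+(f+1)\log_2(N+1)\rceil.$$
With probability at least $1-1/(N+1)$, every subset of $\theta_1,\dots,\theta_N$ with no conflict between distinct members has at most $f+\ell$ members.

**Proof.** Call a point of $A$ *heavy* if it conflicts with at least a fraction $p/2$ of $A$. Let $A'$ be the set of points of $A$ that are not heavy. If $\sigma(A')\ge\alpha$, then measuring the conflicting pairs in $A'$ gives
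$$p\,\sigma(A')^2\le(p/2)\,\sigma(A')\sigma(A).$$
So either $\sigma(A')<\alpha$ or $\sigma(A')\le\sigma(A)/2$.

Let $I$ index a subset with no conflict. Start with $A$ the whole sphere, and repeat the following while $\sigma(A)\ge\alpha$.

- If some unrecorded $i\in I$ has $\theta_i$ heavy in $A$, record $i$ and delete from $A$ all points that conflict with $\theta_i$.
- Otherwise record a blank and delete all heavy points.

The unrecorded members of $I$ always remain in $A$. Each step except possibly the last multiplies $\sigma(A)$ by at most $1-p/2$, so there are at most $f$ steps. After padding with blanks, there are at most $(N+1)^f$ records.

The final set $A$ is a measurable function of the record and the recorded points. Fix a record and condition on its points. If they produce a set of measure below $\alpha$, the probability that at least $\ell$ of the other points fall in it is at most
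$$\binom N\ell\alpha^\ell\le(eN\alpha/\ell)^\ell\le2^{-\ell}.$$
A union bound over the records completes the proof. ∎

#### A.2.3 The Size of the Largest Scale

Put $g=-\frac12\log(1-\varepsilon^2/r^2)$. The hypothesis of Theorem 2 says that $Nr^{d/2}=e^{gd+o(d)}$.

*Upper bound.* Fix a small $\eta>0$, put $\gamma=\varepsilon+\eta<r$, and take $\tau$ slightly larger than $\gamma/r$. Divide $[-1,1]$ into $\lceil2/\eta\rceil$ equal intervals. In any $\varepsilon$-scale, at least a fraction $1/\lceil2/\eta\rceil$ of the members have loadings in one interval. If its midpoint is $\lambda$, their correlations lie in $[\lambda^2-\gamma,\lambda^2+\gamma]$. Likewise, every subinterval of $[-1,1]$ of length at most $2\varepsilon$ lies in one of a fixed finite list of intervals of length $2\gamma$.

So it is enough to treat finitely many intervals $J$. Apply Lemmas 1 and 2 to each, with $\alpha=r^{d/2}$ and $p=(1-\tau^2)^{d/2}$. With probability tending to one, all the sets in question have size at most
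$$\left(e^{gd}+(1-\tau^2)^{-d/2}\right)e^{o(d)}.$$
Since $\tau$ can be taken arbitrarily close to $\varepsilon/r$, the upper bound follows.

*Lower bound.* A coordinate $u$ of a uniform point on the sphere has density proportional to $(1-u^2)^{(d-3)/2}$. Keep the points whose first coordinate satisfies $u>0$ and $1-r\le u^2\le1-r+1/d$. This band has measure $r^{d/2}e^{o(d)}$. With probability tending to one it contains $e^{gd+o(d)}$ points. For these,
$$\rho_{ij}=1-r+r\langle\phi_i,\phi_j\rangle+O(1/d),$$
where the $\phi_i$ are independent and uniform on the unit sphere of $\mathbb R^{d-1}$.

Join two of the points if $|\rho_{ij}-(1-r)|>\varepsilon$. By the same density formula, each pair is joined with probability $e^{-gd+o(d)}$. By Markov's inequality, the average degree is at most $e^{o(d)}$ with probability tending to one. Turán's theorem then gives $e^{gd-o(d)}$ points of which no two are joined. They form an $\varepsilon$-scale with loadings $\sqrt{1-r}$. ∎

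#### A.2.4 The Corollaries

For the lower bound in Corollary 1, apply Theorem 1 with $\varepsilon-\eta$ in place of $\varepsilon$. Let $N\to\infty$ and then $\eta\to0$.

For the upper bound, apply Theorem 2 with $r=e^{-1/2}$, choosing $d$ for each $N$ to meet its hypothesis. Then $\log N\ge d/4$ for large $N$, and $g=-\frac12\log(1-e\varepsilon^2)$. So the exponent is at most $4g$.

For Corollary 2, take the vectors $\theta_i$ just obtained, for tolerance $17\varepsilon$. Put
$$X_i=G/\sqrt2+\tfrac12\langle\theta_i,T\rangle+\tfrac12\xi_i,$$
where $G$ and the $\xi_i$ are further independent standard normals. Then $\rho_{ij}=\frac12+\frac14\langle\theta_i,\theta_j\rangle$.

Suppose all tetrad differences in $S$ are at most $\varepsilon$ in absolute value, and fix distinct $u,v\in S$. For the other members,
$$|\rho_{ij}-\rho_{iu}\rho_{jv}/\rho_{uv}|\le4\varepsilon.$$
Group these members by placing $(\rho_{iu},\rho_{iv})$ in a grid of mesh $\varepsilon/32$. There are $O(\varepsilon^{-2})$ groups. Within a group, $\rho_{ij}$ is within $4\varepsilon+\varepsilon/4$ of a constant, so $\langle\theta_i,\theta_j\rangle$ is within $17\varepsilon$ of a constant. The last sentence of Theorem 2 bounds each group by $N^{O(\varepsilon^2)}$. ∎

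### A.3 Proof of Theorem 3

Put $\delta=\varepsilon/2$ and $p=N^{-\delta^2/(1+\delta^2)}$. In each pool, start with $S$ the whole pool, $c=0$ and $r=1$.

Suppose some unit vector $z$ makes $S'=\{x\in S:\langle x-c,z\rangle>\delta\}$ larger than $p|S|$. Every $x\in S'$ has $|x-c-\delta z|^2\le r-\delta^2$. Replace $S$ by $S'$ and $r$ by $r-\delta^2$. Replace $c$ by the point of the convex hull of $S'$ nearest to $c+\delta z$. This projection does not increase the distance to any member of $S'$.

There are at most $\delta^{-2}$ such steps. At the end $|c|\le1$ and $|S|\ge Np^{1/\delta^2}=1/p$. Moreover, for $x$ uniform in $S$,
$$P(|\langle x-c,z\rangle|>\delta)\le2p\qquad\text{whenever }|z|\le1.\tag{2}$$

Draw $k$ members independently and uniformly from the final set of each pool. Treat each variable in $Z$ as a single draw equal to its own center, so that (2) holds for it too. For two different draws $x,y$ with centers $c,c'$,
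$$\langle x,y\rangle-\langle c,c'\rangle=\langle x-c,y\rangle+\langle c,y-c'\rangle.$$
By (2) and independence, this exceeds $\varepsilon$ in absolute value with probability at most $4p$. The two draws are the same indicator with probability at most $p$.

There are $K=mk+|Z|$ draws, and $1/p\ge N^{\varepsilon^2/5}\ge4K^2$. So the probability of any failure is at most $5pK^2/2<1$. Take an outcome with no failure.

Give the $L_a$ and $Z$ the covariance matrix formed by the inner products of their centers. Give each error in $S_a$ the variance $1-|c_a|^2\ge0$, where $c_a$ is the center for $P_a$. This is the required model. ∎

### A.4 Proof of Theorem 4

A centered normal sample of size $n+1$ has the same matrix of inner products, in distribution, as $n$ independent observations with mean zero. We work with the latter, and write $x_i\in\mathbb R^n$ for the data on indicator $i$. Implied constants depend only on $a$ and $k$.

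#### A.4.1 Large Pools

Put $\delta=(\log n/n)^{1/3}$ and $\Lambda=n\delta^2=n^{1/3}(\log n)^{2/3}$.

*Choosing blocks.* Regularity puts every correlation in $[a,1-a]$. Divide $[0,1]$ into $q=\lceil1/\delta\rceil$ equal intervals, and color each pair of indicators by the interval containing its correlation. Any $q^{qk}$ indicators include $k$ whose pairs all have one color (Greenwood and Gleason 1955). Here $q^{qk}=e^{O(\Lambda)}$.

For large $C$ we can therefore remove, one after another, at least $N/(2k)$ disjoint such sets. Call them *blocks*. The correlations in a block are within $\delta$ of some $\rho\in[a,1-a]$.

By regularity we may write $x_i=y_i+\sqrt a\,z_i$. Here the $z_i$ are independent standard normal vectors, independent of the jointly normal vectors $y_i$. Call a block *good* if every $\langle y_i,y_j\rangle$ within it, including those with $i=j$, is within $n\delta$ of its mean.

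By Chebyshev's inequality, a block fails to be good with probability $O(1/\Lambda)$. By Markov's inequality, at least half the blocks are good with probability $1-O(1/\Lambda)$. Condition on all the $y_i$.

*Fitting one block.* Number a good block $1,\dots,k$, and reveal $z_1,\dots,z_k$ in order. Say that stage $j$ succeeds if
$$|\langle x_i,x_j\rangle-n\rho|\le1\ \ (i<j),\qquad \big||x_j|^2-n\big|\le1,\qquad|\langle z_j,y_l\rangle|\le C_jn\delta\ \ (l\le k).\tag{3}$$
The constants $C_j$ are chosen in turn. We show that, given success at the earlier stages, stage $j$ succeeds with probability at least $e^{-O(\Lambda)}$.

For $i<j$, goodness and the last condition in (3) give $\langle x_i,y_j\rangle=n\rho+O(n\delta)$. The Gram matrix of $x_1,\dots,x_{j-1}$ has least eigenvalue at least $an-k$. So their span contains a vector $w^*$ with $|w^*|=O(\delta\sqrt n)$ and
$$\langle x_i,\,y_j+\sqrt a\,w^*\rangle=n\rho\qquad(i<j).$$
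For $j=1$ take $w^*=0$.

Let $W$ be the span of $y_1,\dots,y_k,x_1,\dots,x_{j-1}$. Its dimension is at most $2k$. Split $z_j$ into its independent components $w\in W$ and $w^\perp\in W^\perp$. The normal density gives
$$P(|w-w^*|\le1/n)\ge n^{-O(1)}e^{-O(n\delta^2)}=e^{-O(\Lambda)}.$$
On this event the first and last conditions in (3) hold, and $|y_j+\sqrt a\,w|^2=(1-a)n+O(n\delta)$.

Now $|x_j|^2=|y_j+\sqrt a\,w|^2+a|w^\perp|^2$. So the middle condition asks that $|w^\perp|^2$ lie in an interval of length $2/a$ centered at $n+O(n\delta)$. This variable is $\chi^2$ with $n-O(1)$ degrees of freedom. By Stirling's formula, its density on that interval is at least $n^{-1/2}e^{-O(n\delta^2)}$. This proves the claim about stage $j$.

*Combining the blocks.* Each good block thus passes all $k$ stages with probability at least $e^{-C'\Lambda}$, for some $C'=C'(a,k)$. Given the $y_i$, these events are independent for different blocks. If at least half the blocks are good, the probability that none passes is at most
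$$\exp\left(-Ne^{-C'\Lambda}/(4k)\right).$$
This tends to zero when $C>C'$. In a block that passes, every sample correlation is within $2/(n-1)\le3/n$ of $\rho$. This proves (i).

#### A.4.2 Smaller Pools

Take a complete binary tree of depth $D$. Give each vertex $v$ other than the root a latent variable $T_v$, and give each leaf $i$ the indicator
$$X_i=\tfrac12G+\frac1{\sqrt{2D}}\sum_{v\text{ on the path to }i}T_v+\tfrac12\xi_i.$$
All the variables on the right are independent standard normals. Then $\rho_{ij}=\frac14+t_{ij}/(2D)$, where $t_{ij}$ is the depth of the last common ancestor of $i$ and $j$. The pool is $\frac14$-regular, and so is $a$-regular.

Label any four leaves $i,j,u,v$ so that $t_{ij}$ is largest. Neither $u$ nor $v$ lies below the last common ancestor of $i$ and $j$. Otherwise it would share a child of that vertex with $i$ or with $j$. Hence
$$t_{iu}=t_{ju}<t_{ij},\qquad t_{iv}=t_{jv}<t_{ij},\qquad t_{uv}\ge\min(t_{iu},t_{iv}).$$
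Let $\alpha\le\beta$ be $\rho_{iu}$ and $\rho_{iv}$ in increasing order. Both $\rho_{ij}\rho_{uv}-\rho_{iu}\rho_{jv}$ and $\rho_{ij}\rho_{uv}-\rho_{iv}\rho_{ju}$ are at least
$$\left(\beta+\frac1{2D}\right)\alpha-\alpha\beta\ge\frac1{8D}.$$

For normal data, Bernstein's inequality shows that a sample correlation errs by more than $t\in(0,1)$ with probability at most $C_0e^{-c_0nt^2}$, where $c_0$ and $C_0$ are absolute constants. Take $t=1/(64D)$ and $D=\lfloor c_1n^{1/3}\rfloor$, with $c_1\le1/16$ small. A union bound over fewer than $4^D$ pairs shows that, with probability tending to one, all errors are at most $t$. Both sample tetrad differences are then at least
$$\frac1{8D}-4t=\frac1{16D}\ge n^{-1/3}.$$
Keeping any $N\le2^D$ leaves proves (ii). ∎

### A.5 Proof of Theorem 5

Put $c_j=j(j-3)/2$. The Gram matrix $\Gamma$ of $j\le k$ of the $v_i$ has density proportional to $(\det\Gamma)^{(d-j-1)/2}$ on the positive definite matrices with diagonal entries below $1$ (Anderson 2003, Lemma 13.3.1). This density is bounded, since $d\ge k+1$.

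Round the loadings to a grid of mesh $\varepsilon$. This covers the correlations of all $k$-member $\varepsilon$-scales by $O(\varepsilon^{-k})$ cubes of side $O(\varepsilon)$ in dimension $\binom k2$. So the expected number of such scales is $O(N^k\varepsilon^{c_k})$. This proves the first assertion.

For the second, call a $k$-set *central* if it is an $\varepsilon$-scale with loadings in $[0.4,0.5]$ and all its $|v_i|^2$ lie in $[0.5,0.6]$. For small $\varepsilon$, any symmetric matrix meeting these conditions has least eigenvalue at least $1/5$. On such matrices, the densities of $\Gamma$ and of its principal submatrices are bounded above and below.

In this range, three or more loadings are Lipschitz functions of their pairwise products, because
$$\lambda_1^2=(\lambda_1\lambda_2)(\lambda_1\lambda_3)/(\lambda_2\lambda_3).$$
A grid of loadings whose mesh is a large multiple of $\varepsilon$ therefore gives disjoint cubes of side $2\varepsilon$. So a $k$-set is central with probability of order $\varepsilon^{c_k}$.

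Now condition on $j$ of its vectors. By rotation invariance, the conditional law of $\Gamma$ depends only on their Gram matrix. Its density is a ratio of the densities above, and so is bounded on the central event. The loading vectors compatible with the given correlations are covered by the following numbers of cubes of side $\varepsilon$:

- $O(\varepsilon^{-k})$ if $j=1$;
- $O(\varepsilon^{-(k-1)})$ if $j=2$;
- $O(\varepsilon^{-(k-j)})$ if $j\ge3$.

There are $\binom k2-\binom j2$ correlations left. So the conditional probability of being central is $O(\varepsilon^{c_k-\max(c_j,0)})$.

Let $Y$ count the central $k$-sets. Disjoint sets are independent, so summing over the size $j$ of the overlap gives
$$\frac{\operatorname{Var}Y}{(EY)^2}=O\Big(\sum_{j=1}^kN^{-j}\varepsilon^{-\max(c_j,0)}\Big).$$
Since $\max(c_j,0)\le j(k-3)/2$, this tends to zero when $N\varepsilon^{(k-3)/2}\to\infty$. Chebyshev's inequality completes the proof. ∎
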